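# Estimating the continuous mass of a distribution with unknown labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern maximum likelihood estimator is defined over an extended model, in which a part of the population, the blob, is spread over species of probability zero. We ask whether the estimator is consistent when the blob is really present. It is not: for a generic population the estimated blob almost surely has lower limit zero. We also determine exactly which sieves repair this. The estimator restricted to $k_n$ species is $L^1$-consistent for every population if and only if $k_n/n$ is bounded away from zero and $k_n/(n\log n)$ is bounded. Consistency is then almost sure and needs no tail condition.

*MSC:* 62G05, 62G20.

## 1. Introduction

Suppose that $n$ individuals are sampled from a population, and that we record only which of them belong to the same species. The population is described by its ordered species probabilities $\theta_1\ge\theta_2\ge\cdots$. The remaining mass $\theta_0=1-\sum_{\alpha\ge1}\theta_\alpha$, called the *blob*, belongs to species that never recur. This is Kingman's paintbox [13]. The subject of this paper is whether maximum likelihood recovers the blob.

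The blob is easy to estimate directly. The proportion of singletons in the sample, which is Good's estimator of the unseen mass [7], converges to $\theta_0$ almost surely.

The likelihood approach is due to Orlitsky et al. [18, 19], who proposed maximising the probability of the observed partition. The maximiser is the *pattern maximum likelihood estimator* (PML). Anevski, Gill and Zohren [3] proved that it exists when a blob is allowed, and that it is strongly $L^1$-consistent when the true blob is empty. They also introduced the *sieved* PML (sPML), which allows a blob and at most $k_n$ further species. Its consistency was proved for $\theta_0=0$, assuming that the mass beyond species $k_n$ is $O(\exp(-\beta n^{1/2+\nu}))$.

Later work showed that the PML is optimal in many problems on large alphabets, see Acharya et al. [1], Hao and Orlitsky [11] and Han and Shiragur [10]. Han [8] found limits to this optimality at high accuracy. All the $L^1$ results that we know of concern purely discrete populations. Consistency over the whole model in which the estimator is defined seems not to have been studied.

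Our main result, Corollary 1, is that the sPML is consistent for every population if and only if
$$
\liminf_{n\to\infty}\frac{k_n}{n}>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{k_n}{n\log n}<\infty. \tag{1}
$$
The first condition only ensures that the likelihood does not vanish. The substance is in the second. If it fails, as it does for the PML itself, then for a residual set of populations the estimator loses almost the entire blob infinitely often.

The proofs compare the pattern likelihood with a Poisson mixture likelihood. Mixture estimators have recently been applied to unlabelled counts by Ma and Yang [16] and by Han, Martínez León and Qian [9]. Their tendency to fit spurious components near zero is the boundary problem of species richness estimation, see Wang and Lindsay [22] and Mao and Lindsay [17]. That problem is the closest precursor of our negative result. General convex approximations to the pattern likelihood lose a factor $\exp(O(\sqrt n\log n))$ [2], whereas here the fate of the blob is decided by a factor close to one.

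We use Lindsay's gradient conditions [14] and total positivity [12], which was applied to mixture likelihoods by Lindsay and Roeder [15]. The scale $n\log n$ and the use of Chebyshev polynomials come from Valiant and Valiant [21] and Wu and Yang [23]. The category argument is in the spirit of Freedman [6].

Section 2 describes the model and the two likelihoods. Section 3 proves that (1) is sufficient, and Section 4 that it is necessary. Section 5 is a discussion. Appendix A contains the estimates behind the construction in Section 4.

## 2. The model, the profile and the estimators

### 2.1. The extended and sieved models

Let $\Theta$ be the set of nonincreasing nonnegative sequences with sum at most one. It is complete in the metric $\|\theta-\theta'\|_1=\sum_{\alpha\ge1}|\theta_\alpha-\theta'_\alpha|$. The data are the *profile* $\varphi=(\varphi_j)_{j\ge1}$, where $\varphi_j$ is the number of species seen exactly $j$ times. Each individual from the blob counts as a singleton. The law of $\varphi$ is denoted by $P^{n,\theta}$.

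An sPML $\hat\theta=\hat\theta^{(n)}$ is any maximiser of $P^{n,\theta}(\varphi)$ among those $\theta\in\Theta$ with at most $k=k_n$ positive coordinates. The choice $k_n=\infty$ gives the PML. Maximisers exist, since $\Theta$ is compact and the likelihood is continuous under pointwise convergence [3, Theorem 1]. Our statements apply to every maximiser.

### 2.2. Two Poisson likelihoods

Write $q_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\gamma(j)=q_j(j)$, so that $\gamma(j)\ge1/(e\sqrt j)$ for $j\ge1$. Put $\Gamma=\prod_j\gamma(\varphi_j)$.

A *configuration* $G$ consists of a blob $b(G)\ge0$ and a measure on $(0,\infty)$ with finite first moment. We denote the measure by $G$ too, and its total mass by $|G|$. Set
$$
f_j(G)=\int q_j\,dG+b(G)1_{\{j=1\}},\qquad m(G)=\int q_1\,dG,\qquad M(G)=\prod_{j\ge1}q_{\varphi_j}(f_j(G)).
$$
We call $M$ the *mixture likelihood*. Sums over $j$ start at $1$ unless stated otherwise.

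An *integer* configuration has the form $G=\sum_\alpha\delta_{\lambda_\alpha}$. Give its species independent Poisson$(\lambda_\alpha)$ counts, and add a Poisson$(b(G))$ number of singletons. Let $P_G$ be the resulting law and $\Phi$ the profile. For the configuration $t\theta$, with rates $t\theta_\alpha$ and blob $t\theta_0$, we have $P_{t\theta}(\varphi)=q_n(t)P^{n,\theta}(\varphi)$. Since $q_n(t)$ is largest at $t=n$, the configuration $\hat G=n\hat\theta$ maximises $P_G(\varphi)$ over *all* integer configurations with $|G|\le k$.

Given weights $\rho_0=1$ and $\rho_j\ge0$, positive whenever $\varphi_j>0$, put
$$
A(\lambda)=\sum_{j\ge0}\rho_jq_j(\lambda),\qquad\rho^{-\varphi}=\prod_j\rho_j^{-\varphi_j}.
$$
Under the tilted law $P_G^\rho$, species $\alpha$ has count $j$ with probability $\rho_jq_j(\lambda_\alpha)/A(\lambda_\alpha)$, and the blob is $\rho_1b(G)$.

**Lemma 1.** *Let $G$ be an integer configuration for which $\prod_\alpha A(\lambda_\alpha)$ converges. For every event $E\subset\{\Phi=\varphi\}$,*
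$$
P_G(E)=\rho^{-\varphi}e^{(\rho_1-1)b(G)}\prod_\alpha A(\lambda_\alpha)\;P_G^\rho(E). \tag{2}
$$
*Moreover, every integer configuration satisfies*
$$
P_G(\varphi)\le\frac{M(G)}{\Gamma}\le\exp\Big(-\sum_j\big(\sqrt{f_j(G)}-\sqrt{\varphi_j}\big)^2\Big), \tag{3}
$$
*and the second inequality holds for all configurations.*

**Proof.** Formula (2) is the change of measure. For (3), we may assume $M(G)>0$. Take $\rho_j=\varphi_j/f_j(G)$, and use $A\le e^{A-1}$ and $\log x\le2(\sqrt x-1)$. $\square$

**Lemma 2.** *Let $|G|<\infty$ and $M(G)>0$. Let $\Pi$ be a Poisson process with intensity $G$, with the blob $b(G)$ attached. Then $\mathbb E\,P_\Pi(\varphi)=M(G)$. Given $\Phi=\varphi$, the number $|\Pi|$ is distributed as the independent sum*
$$
\sum_{j\ge2}\varphi_j+\mathrm{Bin}\big(\varphi_1,m(G)/f_1(G)\big)+\mathrm{Poisson}\big(f_0(G)\big).
$$

**Proof.** By the marking theorem, the numbers of points with counts $j=0,1,\dots$ are independent Poisson variables with means $\int q_j\,dG$. $\square$

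## 3. Consistency results

The likelihood forces $f_1(\hat G)=n\hat\theta_0+m(\hat G)$ to be close to $n\theta_0$. The task is therefore to show that $m(\hat G)=o(n)$. If the sieve costs little likelihood, a polynomial test does this. Otherwise the sieved model may fit too badly for such a test. We then use the following comparison: a fit that pays a price for each species attributes no more singletons to species than the truth does.

Fix $\theta\in\Theta$, and put $G^0=n\theta$ and $f_j^0=f_j(G^0)$. For $0<\kappa<1$ and $\nu\ge\kappa$, consider
$$
J_\nu(G)=\sum_j\big(f_j^0\log f_j(G)-f_j(G)\big)+\kappa m(G)-\nu|G|
$$
over configurations carried by $(0,n]$. This functional is concave. If we also admit mass at $0$, which can only lower it, its upper level sets are weakly compact. Hence it has a maximiser.

**Lemma 3.** *Let $G$ maximise $J_\nu$, and put $\rho_j=f_j^0/f_j(G)$, with $0/0=0$. Then $\rho_1\le1$,*
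$$
A\le1+\nu-\kappa q_1\ \text{ on }(0,n],\qquad\sum_j\big(f_j^0-f_j(G)\big)=\nu|G|-\kappa m(G), \tag{4}
$$
*and $m(G)\le m(G^0)$.*

**Proof.** Differentiating in the direction of a point mass gives the inequality in (4). Rescaling the measure shows that equality holds on its support. In the same way $\rho_1\le1$, with equality if $b(G)>0$. Integration gives the identity in (4).

Suppose that $m(G)>m(G^0)$. Then the measure $G$ is nonzero, so the $\rho_j$ grow at most geometrically, and
$$
E(\lambda)=e^\lambda\big(A+\kappa q_1-1-\nu\big)(\lambda)=-\nu+(\rho_1-1+\kappa-\nu)\lambda+\sum_{j\ge2}(\rho_j-1-\nu)\frac{\lambda^j}{j!}
$$
is entire. Thus $G$ consists of finitely many atoms. Each is a zero of $E$, and those below $n$ are at least double zeros.

Define
$$
T(x)=\int_{(x,n]}q_1\,d\big(G^0-(1+\nu)G\big),\qquad F(t)=\int_0^nx^{t-2}T(x)\,dx\quad(t>1).
$$
For $j\ge2$, integration by parts gives $f_j^0-(1+\nu)f_j(G)=(j-1)F(j)/j!$. So the $j$th coefficient of $E$ has the sign of $F(j)$. The first two coefficients are nonpositive. Also $F(t)\to-\infty$ as $t\downarrow1$, because $T(0)<0$.

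We now use the rules of Descartes and Laguerre [20, Part V, Chapter 1]. The first says that the positive zeros of a power series, counted with multiplicity, are no more numerous than the sign changes of its coefficients. The second says that $F$ has no more zeros than $T$ has sign changes. Hence $E$ has at most $V$ positive zeros, where $V$ is the number of sign changes of $T$.

The function $T$ starts negative, increases only at atoms of $G$, and vanishes at $n$. Suppose that it changes from negative to positive $U$ times. These changes occur at $U$ distinct atoms below $n$, which give $2U$ zeros of $E$. If the last sign of $T$ is positive, then $V=2U-1$. If it is negative, then $V=2U$, but a further atom is needed to bring $T$ back to zero. In both cases $E$ has more than $V$ zeros, a contradiction. $\square$

**Theorem 1.** *If (1) holds, then $\|\hat\theta^{(n)}-\theta\|_1\to0$ almost surely, for every $\theta\in\Theta$.*

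**Proof.** *Step 1: reduction.* There are at most $\exp(\pi\sqrt{2n/3})$ profiles. By Borel–Cantelli, almost surely $P_{G^0}(\varphi)\ge e^{-4\sqrt n}$ for all large $n$, and we work on this event. At most $\sqrt{2n}$ of the $\varphi_j$ are nonzero, so (3) and the Cauchy–Schwarz inequality give
$$
\sum_j|\varphi_j-f_j^0|\le4n^{3/4},\qquad M(G^0)\ge e^{-n^{0.6}}. \tag{5}
$$
By dominated convergence, $m(G^0)=o(n)$ and $\sum_{j\ge2}f_j^0=o(n)$. Hence $\varphi_1=n\theta_0+o(n)$, and the number $I$ of nonsingleton species is $o(n)$.

Let $L=P_{\hat G}(\varphi)$. The configuration with blob $\varphi_1$ and one rate at each nonsingleton count belongs to the sieve. Therefore
$$
L\ge(e\sqrt n)^{-1}\big(e\sqrt{n/I}\big)^{-I}=e^{-o(n)}.
$$
Under any parameter, the sorted relative frequencies are uniformly within $\delta+1/n$ of that parameter, except with probability $2e^{-n\delta^2/2}$. As in [3], this follows from the Dvoretzky–Kiefer–Wolfowitz inequality, because sorting is a contraction. The observed profile has probability $e^{-o(n)}$ under both $\theta$ and $\hat\theta$, so $\hat\theta_\alpha\to\theta_\alpha$ for each $\alpha\ge1$.

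By (3), also $n\hat\theta_0+m(\hat G)=n\theta_0+o(n)$. By Scheffé's lemma it now suffices to prove that $m(\hat G)=o(n)$.

*Step 2: the price of a species.* Put $\kappa=n^{-0.1}$, $\Delta=n^{0.8}$ and
$$
K(G)=f_0(G)+f_1^0\,\frac{m(G)}{f_1(G)}+\sum_{j\ge2}f_j^0 .
$$
For a maximiser of $J_\nu$, (4) gives $\nu|G|\le n$, and then Lemma 3 gives $K(G)\le n/\nu+o(n)$. Thus $K(G)<k-\Delta$ when $\nu$ equals a large constant $\nu_1$.

The pairs $(\nu,G)$ with $\kappa\le\nu\le\nu_1$ and $G$ maximising $J_\nu$ form a compact set with nonempty convex fibres. This set is connected, and $K$ is continuous on it. We can therefore choose a pair for which either

- (a) $K(G)=k-\Delta$, or
- (b) $\nu=\kappa$ and $K(G)<k-\Delta$.

By Lemma 2, (5) and Chebyshev's inequality, $|\Pi|$ lies within $\Delta$ of $K(G)$ with conditional probability at least $1/2$. Also, by (4),
$$
M(G)=\rho^{-\varphi}e^{\nu|G|-\kappa m(G)}M(G^0). \tag{6}
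$$

*Step 3: case (a).* By Markov's inequality,
$$
\tfrac12M(G)\le L\;\mathbb P(|\Pi|\ge k-2\Delta)\le L\,e^{\nu|G|}(1+\nu)^{2\Delta-k}.
$$
On the other hand, (2) and (4) give
$$
L\le\rho^{-\varphi}(1+\nu)^k\exp\big(-\kappa m(\hat G)/(1+\nu)\big).
$$
Combining these bounds with (5) and (6), we obtain
$$
\frac{\kappa\,m(\hat G)}{1+\nu}\le\kappa\,m(G)+2\Delta\log(1+\nu)+n^{0.6}+\log2 .
$$
Since $m(G)\le m(G^0)=o(n)$, it follows that $m(\hat G)=o(n)$.

*Step 4: case (b).* Here $L\ge M(G)/2$. For $\lambda\le1$ we have $A(\lambda)\le1+e\lambda^2A(1)$, since $\rho_1\le1$. Hence
$$
A(\lambda)-1\le\min(\kappa,6\lambda^2)\le3\sqrt\kappa\,\lambda\qquad(0<\lambda\le n).
$$
Applying (2) to $G^0$ gives $\rho^{-\varphi}\ge\exp(-4\sqrt n-3n\sqrt\kappa)$. By (6), $L\ge\exp(-4n^{0.95})$. Now (3) and (5) yield
$$
\sum_j|f_j(\hat G)-f_j^0|=O(n^{0.975}). \tag{7}
$$

Let $\ell=\lfloor0.01\log n\rfloor$, and define a polynomial $p$ through the Fejér kernel,
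$$
1-p(8\ell\sin^2x)=\Big(\frac{\sin\ell x}{\ell\sin x}\Big)^2 .
$$
Then $p(0)=0$, and $c\min(\ell\lambda,1)\le p(\lambda)\le1$ on $[0,8\ell]$ for an absolute $c>0$. The polynomial $1-p$ has degree $\ell-1$, all its roots lie in $[0,8\ell]$, and its leading coefficient has modulus at most $(2\ell)^{1-\ell}$. So $|p(\lambda)|\le2e^{\lambda/2}$ for $\lambda\ge8\ell$, and $|p|\le5^\ell$ on the circle of radius $\ell$.

Cauchy's estimate gives $q_1p=\sum_{j=2}^\ell c_jq_j$ with $|c_j|\le5^\ell\le n^{0.017}$. By (7), $\int q_1p\,d\hat G=\int q_1p\,dG^0+o(n)$. Rates above $8\ell$ contribute $o(n)$ to both sides, and therefore
$$
\int\min(\ell\lambda,1)\,q_1(\lambda)\,d\hat G=o(n).
$$
Thus the rates above $1/\ell$ contribute $o(n)$ to $m(\hat G)$. The others contribute at most
$$
\Big(k\int_{(0,1/\ell]}\lambda^2\,d\hat G\Big)^{1/2}=\big(k\,o(n)/\ell\big)^{1/2}=o(n),
$$
because $k=O(n\log n)$. $\square$

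## 4. Inconsistency results

We start from a population with a blob and turn a small part of the blob into rare species, at about $\log n$ different rates. For the new population, a single asymptotically normal statistic governs the mixture likelihood near zero. When this statistic is negative, the maximiser replaces the whole blob by $O(n\log n)$ species (Lemma 5). Lemma 6 transfers this preference to the pattern likelihood. A category argument then produces fixed populations for which it occurs infinitely often.

### 4.1. A perturbed population

Fix $\beta\in(0,1]$, $0<\varepsilon<\beta/8$ and $0<\sigma<1$. Let $\vartheta_0$ be a small absolute constant, fixed in Appendix A, and let $\tau_0>0$ be sufficiently small. The letters $c,C$ denote positive absolute constants. The symbols $O$ and $o$ refer to $n\to\infty$ with $\beta,\varepsilon,\sigma,\tau_0$ fixed. Put
$$
s=\Big\lfloor\frac{\log n}{2\log(1/(\vartheta_0^4\tau_0))}\Big\rfloor .
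$$
For $\tau\in[\tau_0/2,\tau_0]$ and $\vartheta\in[\vartheta_0^3,\vartheta_0]$, set
$$
h=\vartheta\tau/s,\qquad\Lambda=2\tau s,\qquad B=s\sqrt\tau .
$$
Define $s$ nodes and weights by
$$
y_i=hi^2,\quad w_i=\varepsilon n\,i^{-2}e^{-y_i/\tau}\quad(i=\tfrac12,1,2,\dots,s-2),\qquad y_*=\tau s,\quad w_*=\varepsilon ne^{-s}.
$$
Sums and products over $i$ include the index $*$. We have $\sum_iw_ie^{y_i}\le7\varepsilon n$. Put
$$
w_0=\beta n-\sum_iw_ie^{y_i},\qquad\mu=w_0\delta_0+\sum_iw_i\delta_{y_i}.
$$

We identify a finite, compactly supported measure $\mu'$ on $[0,\infty)$ with the configuration that has blob $\mu'(\{0\})$ and measure $d\mu'/q_1$. Then $f_j(\mu')=\int t^{j-1}d\mu'/j!$ for $j\ge1$. We write $\mu'(u)=\int u\,d\mu'$ and $f_j=f_j(\mu)$.

Let $\mathcal H$ be the Hilbert space of entire functions
$$
u(t)=\sum_ju_j\frac{t^{j-1}}{j!},\qquad\|u\|^2=\sum_ju_j^2f_j<\infty .
$$
Let $Q(t)=\prod_i(t-y_i)$, and let $\mathcal H_Q$ be the closed subspace of functions divisible by $Q^2$. For $x\in[0,\Lambda]$, define a unit vector $u^x\in\mathcal H_Q$ and a number $\xi(x)>0$ by
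$$
(u/Q^2)(x)=\xi(x)\langle u,u^x\rangle\qquad(u\in\mathcal H_Q). \tag{8}
$$
Finally, put $\omega=u^0/Q^2$ and $a_i=w_i\,\omega(y_i)\,Q'(y_i)^2$. The following lemma is proved in Appendix A.

**Lemma 4.** *For large $n$ one can choose $\tau$, $\vartheta$ and an integer $R\in(2s,3s)$ such that the following statements hold.*

(i) *$f_{j+1}\le C\tau f_j$ for all $j$, $f_R=(1+o(1))\tau^{-1/2}$, and $\sum_{j>R}f_j\le\sqrt\tau$. Also $f_{2s+1}\ge e^s$, and $f_j=(1+O(e^{-s}))\,w_*y_*^{j-1}/j!$ for $j\ge2s$.*

(ii) *If $u\in\mathcal H$ has at least $2s-1$ zeros in $[0,\Lambda]$, counted with multiplicity, and $z$ is one of them, then $\|u/(t-z)\|\le4\|u\|/B$.*

(iii) *$u^x/Q^2$ has nonnegative Taylor coefficients, and $\|u^x-u^{x'}\|\le6|x-x'|/B$.*

(iv) *$0\le u^x(0)\le u^0(0)=\sigma/n$.*

(v) *If $v$ is $u^x$, $u^0/(t-y_i)$ or $u^0/((t-y_i)(t-y_l))$, then $|v_j|\le4^je^{-20s}$ for all $j$.*

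(vi) *$S_1:=\sum_i1/(a_iy_i)=O(s^{-1/2})$ and $S_2:=\sum_i1/(a_iy_i^2)\le C/(\varepsilon\sigma)$.*

### 4.2. The maximiser of the mixture likelihood

Call a profile $\varphi$ *regular* if

- (R1) $\varphi_j=0$ for $j>R$, and $|\varphi_j/f_j-1|\le0.01$ for $j\le R$;
- (R2) $\sum_{j\le R}(\varphi_j-f_j)^2/f_j\le4s$;
- (R3) $Z(x):=\sum_ju_j^x(\varphi_j-f_j)\le-3\sigma$ for all $x\in[0,\Lambda]$.

Put $T=2\lceil s^{1/4}\rceil$. All estimates below are uniform over regular profiles.

**Lemma 5.** *For regular $\varphi$ and large $n$ there is a configuration $\tilde G$ without blob such that, with $\rho_j=\varphi_j/f_j(\tilde G)$:*

(i) *$|\tilde G|=O(n\log n)$ and $M(\tilde G)=\rho^{-\varphi}\Gamma\ge e^{-O(\log^2n)}$;*

(ii) *$A\le1$ on $(0,\infty)$ and $\rho_1\le1-c\varepsilon^2\sigma^2/n$;*

(iii) *$\rho_j\le1.02$ for all $j$, and $\rho_j\ge0.98$ for $j\le R-T$.*

**Proof.** Let $\tilde\mu$ maximise $M$ among the finite measures on $[0,R]$ with at most $s$ support points in $(0,\Lambda)$. This class is weakly closed, and $M\to0$ as the mass grows, so $\tilde\mu$ exists. Let $\tilde G$ be its configuration, and write $\tilde f_j=f_j(\tilde\mu)$. The derivative of $\log M$ in the direction $\delta_t$ is
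$$
d(t)=\sum_j(\rho_j-1)\frac{t^{j-1}}{j!}.
$$
Thus $\tilde\mu(d)=0$, $d\le0$ on $[\Lambda,R]$, and $d=d'=0$ at each atom in $(0,\Lambda)$. The first identity says that $\sum\tilde f_j=\sum\varphi_j$, so $M(\tilde G)=\rho^{-\varphi}\Gamma$.

*Step 1: first estimates.* The class contains $\mu$, and (R2) gives $M(\mu)\ge e^{-5s}\Gamma$. This proves the lower bound in (i). By (3),
$$
\sum_j\Big(\sqrt{\tilde f_j}-\sqrt{\varphi_j}\Big)^2+\sum_j\Big(\sqrt{\tilde f_j}-\sqrt{f_j}\Big)^2\le Cs. \tag{9}
$$
Hence $\tilde f_j/f_j\to1$ uniformly for $j\le R-T$, with an exponentially small error for $j\le2s+1$. The moments of $\tilde\mu$ are log-convex. Extrapolating from $j=2s$ and $j=2s+1$, and using Lemma 4(i), we get $\tilde f_j\ge(1-o(1))f_j$ for all $j\le R$. This proves (iii). Together with (9) it also gives
$$
\|d\|^2\le Cs,\qquad|\rho_j-1|\,|\tilde f_j-f_j|\le Cs\quad(j\le R). \tag{10}
$$

For $j>R$ we have $\tilde f_j\le\tilde f_R\,R!\,R^{j-R}/j!$, and likewise for $f_j$. Since $\tilde f_R\le Cs$,
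$$
\sum_{j>R}4^j(f_j+\tilde f_j)\le e^{13s}. \tag{11}
$$
Now use $|\tilde f-f|\le2\sqrt f\,|\sqrt{\tilde f}-\sqrt f|+(\sqrt{\tilde f}-\sqrt f)^2$. For each function $v$ in Lemma 4(v), (9) and (11) give
$$
|\tilde\mu(v)-\mu(v)|\le C\sqrt s\,\|v\|+e^{-6s}.
$$
In particular $\tilde\mu(u^0)\le C\sqrt s$.

Put $\mathcal E(v)=\int_{[0,\Lambda)}v\,d\tilde\mu-\mu(v)$. On $[\Lambda,R]$ we have $u^0\ge0$ and $t-y_i\ge\Lambda/2$. Using Lemma 4(ii) and $B\ge\Lambda$, we find
$$
|\mathcal E(u^0)|\le C\sqrt s,\qquad\Big|\mathcal E\Big(\frac{u^0}{t-y_i}\Big)\Big|\le\frac{C\sqrt s}{\Lambda},\qquad\Big|\mathcal E\Big(\frac{u^0}{(t-y_i)(t-y_l)}\Big)\Big|\le\frac{C\sqrt s}{\Lambda^2}. \tag{12}
$$

*Step 2: the atoms in $(0,\Lambda)$.* For $r(t)=\sum_ip_i/(t-y_i)$, write $|p|=\sum_i|p_i|$. By Cauchy–Schwarz,
$$
\mu(tu^0r)=0,\qquad\mu(tu^0r^2)=\sum_ia_iy_ip_i^2\ge|p|^2/S_1 .
$$
Since $t/(t-y_i)=1+y_i/(t-y_i)$, (12) gives
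$$
|\mathcal E(tu^0r)|\le C\sqrt s\,|p|,\qquad|\mathcal E(tu^0r^2)|\le C\sqrt s\,|p|^2/\Lambda .
$$
Suppose that there are fewer than $s$ atoms in $(0,\Lambda)$. Then some nonzero polynomial $Qr$ vanishes at all of them. Testing with $tu^0r^2$ gives $1\le CS_1\sqrt s/\Lambda\to0$, which is impossible.

So there are exactly $s$ atoms. Write the monic polynomial with these roots as $\tilde Q=Q(1+r)$. The function $tu^0r(1+r)$ vanishes at these atoms and at $0$. Therefore
$$
|p|^2\le CS_1\sqrt s\,\big(|p|+|p|^2/\Lambda\big),
$$
and so $|p|=O(1)$.

*Step 3: the blob disappears.* The function $\bar d=dQ^2/\tilde Q^2$ belongs to $\mathcal H_Q$, and $d=\bar d\,(1+r)^2$. By Lemma 4(ii), $\|d-\bar d\|=O(1/s)\|\bar d\|$. By (10), this is $o(1)$.

Using (10), (11) and Lemma 4(v), we obtain, uniformly in $x\in[0,\Lambda]$,
$$
\langle\bar d,u^x\rangle=\sum_ju_j^x(\varphi_j-\tilde f_j)+o(1)=Z(x)+\mu(u^x)-\tilde\mu(u^x)+o(1).
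$$
Here $\mu(u^x)=w_0u^x(0)\le\sigma$, and $\tilde\mu(u^x)\ge0$ by Lemma 4(iii). So (R3) and (8) imply
$$
d(x)\le-\sigma\,\xi(x)\,\tilde Q(x)^2\qquad(0\le x\le\Lambda). \tag{13}
$$
Thus $d\le0$ on $[0,R]$ and $d(0)<0$. As $\tilde\mu(d)=0$, there is no blob. Moreover $A=1+q_1d\le1$ on $[0,R]$, and $A$ decreases beyond $R$.

*Step 4: the smallest atom.* Put
$$
\zeta=\tilde Q(0)/Q(0)=1-\sum_ip_i/y_i,\qquad\sigma'=w_0u^0(0)\le\sigma .
$$
The function $v=u^0(1+r)/(t-y_i)$ now vanishes on the support of $\tilde\mu$ in $[0,\Lambda)$. By (12),
$$
\mu(v)=a_ip_i-\sigma'\zeta/y_i=O(s^{-1/2}).
$$
Dividing by $a_iy_i$ and summing gives $\zeta(1+\sigma'S_2)=1+o(1)$. Hence $\zeta\ge c\varepsilon$ and $\sum_i|p_i|/y_i\le2$.

Since $\xi(0)Q(0)^2=u^0(0)=\sigma/n$, (13) gives $\rho_1-1=d(0)\le-\sigma^2\zeta^2/n$. This completes (ii).

For $0\le t\le h/8$ we have $|r(t)-r(0)|\le16t/h$. So every atom of $\tilde\mu$ exceeds $c\varepsilon h$, and
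$$
|\tilde G|=\tilde\mu(1/t)+\sum_j\tilde f_j\le\frac{Cn}{\varepsilon h}=O(n\log n).\qquad\square
$$

### 4.3. Comparison with the pattern likelihood

We use a theorem of Dümbgen and Wellner [5, Theorem 1]. A sum of independent Bernoulli variables, with parameters at most $\pi<1$ and finite total mean, has point probabilities at most $(1-\pi)^{-1}$ times those of the Poisson law with the same mean. In particular it equals $x$ with probability at most $\gamma(x)/(1-\pi)$. This remains true after adding an independent Poisson variable.

**Lemma 6.** *For regular $\varphi$, uniformly over all integer configurations $G$,*
$$
P_G(\varphi)\le M(\tilde G)\Big(\exp\big(C\sqrt\tau-c\varepsilon^2\sigma^2\,b(G)/n\big)+o(1)\Big).
$$

**Proof.** Call a probability negligible if it is at most $\exp(-ce^{T/2})$. By Lemma 5(i), a sum of $R$ negligible terms is $o(M(\tilde G))$. For $j\le R-T/2$ we have $\varphi_j\ge e^{T/2}$. By (3), we may therefore assume that $f_j(G)\le3\varphi_j$ for these $j$.

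Call a species *heavy at level $j$* if its rate exceeds $j\sqrt\tau$, when $j\le R-T$, or exceeds $R-T$, when $R-T<j\le R$. Let $Y_j$ be the number of such species with count $j$.

For $j\le R-T$, put $l=\min(j,T/2)$. A heavy rate satisfies $q_j\le(2/\sqrt\tau)^lq_{j+l}$. Hence $\mathbb EY_j\le e_j/10$, where
$$
e_j=30\,(2/\sqrt\tau)^l\varphi_{j+l}.
$$
By Chernoff's bound, $P_G(Y_j>e_j)\le e^{-e_j}$, which is negligible. By Lemma 4(i), $\sum_{j\le R-T}e_j/\varphi_j\le C\sqrt\tau$. For $j>R-T$, put $e_j=K_1$, the total number of rates above $R-T$.

It remains to bound the probability of $E=\{\Phi=\varphi,\ Y_j\le e_j\text{ for all }j\le R\}$. We apply (2) with the weights of Lemma 5.

Under $P_G^\rho$, reveal which species have count $j$, successively for $j=R,\dots,1$, taking the heavy species first at each level. A remaining species that is not heavy has count $j$ with conditional probability $\rho_jq_j/\sum_{0\le i\le j}\rho_iq_i$. A Poisson variable with mean at most an integer $x$ is at most $x$ with probability at least $1/2$. So, by Lemma 5(iii), this conditional probability is at most
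$$
\pi_j=3(e\sqrt\tau)^j\quad(j\le R-T),\qquad\pi_j=3/\sqrt s\quad(j>R-T).
$$
These numbers sum to at most $C\sqrt\tau$. The Dümbgen–Wellner bound gives
$$
P_G^\rho(E)\le\prod_{j\le R}\frac{\gamma\big((\varphi_j-\lfloor e_j\rfloor)_+\big)}{1-\pi_j}.
$$

The ratio $\gamma(x+1)/\gamma(x)=e^{-1}(1+1/x)^x$ increases to $1$ and is at least $e^{-1/(2x)}$. Hence $\gamma(x-y)\le\gamma(x)e^{y/x}$ for $y\le x/2$. By log-convexity, also $\gamma(x-y)\le\gamma(x)^{1-y/x}\le\gamma(x)e^{y/\sqrt x}$ for all $y\le x$. Use the first bound for $j\le R-T$ and the second for $j>R-T$. This gives
$$
P_G^\rho(E)\le\Gamma\exp\big(C\sqrt\tau+C\tau^{1/4}K_1\big).
$$

Finally, $A\le1$ everywhere. For $\lambda>R-T$ we have $A(\lambda)\le1.02\sum_{0\le j\le R}q_j(\lambda)\le2/3$, because $T=o(\sqrt R)$. The factor $(2/3)^{K_1}$ in (2) absorbs $\exp(C\tau^{1/4}K_1)$, and Lemma 5(i),(ii) complete the proof. $\square$

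### 4.4. Inconsistency of the PML and of large sieves

Let $E_n(\eta)$ be the event that every sPML has $\hat\theta_0\le\eta$.

**Lemma 7.** *Suppose that $\limsup k_n/(n\log n)=\infty$. Let $\theta'$ have finitely many positive coordinates and a blob $\beta>0$, and let $0<\eta<1$. For infinitely many $n$ there is $\theta\in\Theta$ with $\|\theta-\theta'\|_1<\eta$ and $P^{n,\theta}(E_n(\eta))>1/2-\eta$.*

**Proof.** Take $\varepsilon<\min(\beta/8,\eta/32)$ and $\sigma=\eta/8$, and then take $\tau_0$ small. Let $n\to\infty$ along a subsequence on which $k_n/(n\log n)\to\infty$.

*The population.* For each $i$, add an independent Poisson$(w_ie^{y_i}/y_i)$ number of species of probability $y_i/n$, taking their mass from the blob. Their total mass $W$ has mean $\beta-w_0/n\le7\varepsilon$ and variance $O(1/n)$. We discard the event $W>8\varepsilon$, which has probability $o(1)$.

Write the sample profile as $\varphi+\psi$, where $\psi$ comes from the $K_0$ species of $\theta'$. With probability tending to one, all of these have counts above $n^{3/4}$.

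The number of individuals from the new species is $\mathrm{Bin}(n,W)$. This law is within total variation distance $W$ of Poisson$(nW)$ [4]. Up to an error $8\varepsilon+o(1)$ in probability, we may thus treat the $\varphi_j$, $j\ge2$, as independent Poisson$(f_j)$ variables. Also $\varphi_1=f_1+O_P(\sqrt n)$.

By Chebyshev's inequality and Lemma 4(i), (R1) and (R2) hold except with probability $C\sqrt\tau+o(1)$. The term $j=1$ of $Z(x)$ is uniformly $o_P(1)$, by Lemma 4(iv). Let $Z_2(x)$ be the sum of the other terms. Its variance at $x=0$ tends to one, and $\sum_j|u_j^0|^3f_j\to0$ by Lemma 4(i),(v). So $Z_2(0)$ is asymptotically standard normal.

By Lemma 4(iii), $\mathbb E|Z_2(x)-Z_2(x')|\le6|x-x'|/B$. Summing over ever finer partitions of $[0,\Lambda]$ gives
$$
\mathbb E\sup_x|Z_2(x)-Z_2(0)|\le6\Lambda/B=12\sqrt\tau .
$$
Considering the event $Z_2(0)\le-4\sigma$, we see that $\varphi$ is regular with probability at least
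$$
\tfrac12-2\sigma-8\varepsilon-C\sqrt\tau/\sigma-o(1)>\tfrac12-\tfrac34\eta .
$$
Hence, for some realisation $\theta$ with $W\le8\varepsilon$, the probability that $\varphi$ is regular and all counts in $\psi$ exceed $n^{3/4}$ is above $1/2-\eta$. We show that this event implies $E_n(\eta)$.

*The estimator.* Apply Lemma 2 to $\tilde G$. Since $|\tilde G|=o(k)$, we have $\mathbb P(|\Pi|>k/2)\le e^{-n}$. So there is an integer configuration $G^\circ$ with at most $k/2$ species and
$$
P_{G^\circ}(\varphi)\ge(1-o(1))M(\tilde G).
$$
Adjoining one rate at each count in $\psi$ shows that
$$
L:=P_{\hat G}(\varphi+\psi)\ge n^{-K_0}P_{G^\circ}(\varphi)\ge e^{-O(\log^2n)}.
$$

Split $\hat G$ into $G'$, consisting of its at most $\sqrt n$ rates above $\sqrt n$, and $G''$, consisting of the other rates and the blob. The probability that a species of $G'$ has count at most $R$, or that a species of $G''$ has count above $n^{3/4}$, is at most $e^{-\sqrt n/3}=o(L)$. Therefore
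$$
P_{G'}(\psi)P_{G''}(\varphi)\ge(1-o(1))L\ge(1-o(1))P_{G'}(\psi)P_{G^\circ}(\varphi),
$$
where the last step uses that $G'+G^\circ$ belongs to the sieve. Cancel $P_{G'}(\psi)$ and apply Lemma 6 to $G''$. This gives
$$
\hat\theta_0\le\frac{C\sqrt\tau}{\varepsilon^2\sigma^2}+o(1)\le\eta .\qquad\square
$$

**Theorem 2.** *Suppose that $\limsup k_n/(n\log n)=\infty$, which includes the PML. There is a dense $G_\delta$ set of $\theta\in\Theta$ for which $\theta_0>0$ and*
$$
\limsup_{n\to\infty}P^{n,\theta}(E_n(\eta))\ge\tfrac12\qquad\text{for every }\eta>0 .
$$
*For these $\theta$, almost surely $\liminf\hat\theta_0^{(n)}=0$ and $\limsup\|\hat\theta^{(n)}-\theta\|_1\ge\theta_0$.*

**Proof.** Let $O_l$ be the set of $\theta$ such that $\theta_0>0$ and $P^{n,\theta}(E_n(1/l))>1/2-1/l$ for some $n\ge l$. It is open, since $P^{n,\theta}$ is continuous in $\theta$. It is dense by Lemma 7. By Baire's theorem, $\bigcap_lO_l$ is a dense $G_\delta$ set.

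For $\theta$ in this set, $E_n(\eta)$ occurs infinitely often with probability at least $1/2$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. $\square$

**Corollary 1.** *The following statements are equivalent.*

(i) *The sequence $k_n$ satisfies (1).*

(ii) *For every $\theta\in\Theta$, every sequence of sPMLs converges to $\theta$ in $L^1$ almost surely.*

(iii) *The same holds with convergence in probability.*

**Proof.** By Theorems 1 and 2, it remains to refute (iii) when $k_n/n\to0$ along a subsequence. Take $\theta'$ as in Lemma 7, and create from its blob $\lceil10(k_n+\sqrt n)\rceil$ species of probability $1/n$. This changes $\theta'$ by $o(1)$.

Each new species is seen at least twice with probability tending to $1-2/e>1/4$, and these events are negatively correlated. So with probability tending to one there are more than $k_n$ nonsingleton species. The sieved likelihood then vanishes identically, and the pure blob is a maximiser. The category argument of Theorem 2 gives a fixed $\theta\ne0$ for which the probability of this has upper limit one. $\square$

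## 5. Discussion

In [3] the blob secures the existence of the estimator, and the sieve is introduced for computation. The results above show that the sieve is also needed statistically, as soon as the blob may be real. The choice $k_n=n$ is consistent for every population, including those with arbitrarily heavy tails. Enlarging the sieve beyond order $n\log n$ destroys this guarantee.

**Remark 1.** Step 1 in the proof of Theorem 1 uses only the lower bound on $k_n$. So even the unsieved PML estimates each fixed coordinate consistently. Its error is to spread the blob over many species whose individual probabilities tend to zero.

**Remark 2.** Theorem 2 shows that failure is generic, but it does not decide the matter for a prescribed population, such as a blob together with an exact power law. We also do not know whether the constant $1/2$ can be improved for sieves just above the threshold.

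## Appendix A. Proof of Lemma 4

In this appendix, the constant in a factor $e^{O(s)}$ is absolute and independent of $\vartheta_0$ and $\tau_0$, once $n$ is large. We choose $\vartheta_0$ small enough to dominate these factors, and then choose $\tau_0$. The definition of $s$ gives
$$
\sqrt n\,\tau^s=\vartheta_0^{-4s}e^{O(s)}. \tag{14}
$$
Write $\mu_j=\mu(t^j)$, so that $f_{j+1}=\mu_j/(j+1)!$ and $\|t^j\|^2=(j+1)!\,\mu_j$.

**(i).** Put $f_j^*=w_*y_*^{j-1}/j!$. The other nodes are at most $\vartheta y_*$ and have total weight at most $6\varepsilon n$. So $f_j=(1+O(e^{-s}))f_j^*$ for $j\ge2s$. By (14),
$$
f_j\ge f_j^*\ge\vartheta_0^{-8s}e^{-O(s)}\quad(j\le2s+1),\qquad f_{3s}^*=\vartheta_0^{-8s}\tau^se^{O(s)}\to0. \tag{15}
$$

At $\tau=\tau_0$, let $R$ be the last index with $f_R^*\ge\tau_0^{-1/2}$. Then $2s<R<3s$ and $f_R^*\le3\tau_0^{-3/2}$. Halving $\tau$ multiplies $f_R^*$ by $2^{1-R}$. We can therefore choose $\tau\in[\tau_0/2,\tau_0]$ with $f_R^*=\tau^{-1/2}$, and this choice does not involve $\vartheta$. For $j\ge R$ we have $f_{j+1}^*\le\tau f_j^*/2$, which gives the bound on the tail.

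It remains to show that $\mu_{j+1}\le C\tau(j+1)\mu_j$. For $j\ge\vartheta s/8$, this follows from $\mu_{j+1}\le\tau s\mu_j$. For $1\le j\le\vartheta s/4$, put $t_i=\vartheta i^2/s$ and compare a unimodal sum with its integral:
$$
\mu_j=\varepsilon n\tau^j\Big(\frac\vartheta s\sum_{i\ne*}t_i^{j-1}e^{-t_i}+s^je^{-s}\Big)\asymp\varepsilon n\tau^j\sqrt{\frac\vartheta s}\int_0^\infty t^{j-3/2}e^{-t}\,dt .
$$
Here the term $s^je^{-s}\le2^jj!\,e^{-s/2}$ is negligible. This gives the claim for $1\le j<\vartheta s/8$. It also covers $j=0$, since $\mu_0\ge\varepsilon n$.

**(ii).** We need three bounds. First, $\mu_j\le n(\tau s)^j$ gives $\|t^j\|^2\le n(6B^2)^j$ for $j\le3s$. Hence every monic polynomial $p$ of degree $l\le3s$ with roots in $[0,\Lambda]$ satisfies
$$
\|p\|\le\sqrt n\,(3B)^l. \tag{16}
$$
Second, $\|t^j\|^2\ge w_*\,j!\,(\tau s)^j$ and Cauchy–Schwarz give
$$
|u(z)|\le e^{2s}n^{-1/2}\|u\|\qquad(|z|\le B). \tag{17}
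$$
Third, by log-convexity, $\mu_{j+1}/\mu_j\ge(\mu_s/\mu_0)^{1/s}\ge\tau s/3$ for $j\ge s$. Thus
$$
\|t^{j+1}\|^2\ge\frac{j}{3s}\,B^2\,\|t^j\|^2\qquad(j\ge s). \tag{18}
$$

By (18), the backward shift $Du=(u-u(0))/t$ has spectral radius zero. So $v=u/(t-z)=\sum_{l\ge0}z^lD^{l+1}u$ belongs to $\mathcal H$. It has at least $2s-2$ zeros in $[0,\Lambda]$. Dividing these out, and using the maximum principle and (17), we get
$$
\max_{|t|=\Lambda}|v(t)|\le\Big(\frac{2\Lambda}{B-\Lambda}\Big)^{2s-2}e^{2s}n^{-1/2}\|v\|.
$$
By Cauchy's estimate and (16), each Taylor term of $v$ of degree below $s$ has norm at most $(C\sqrt\tau)^{s-2}\|v\|$. Then (18) gives $\|tv\|\ge B\|v\|/2$, and so
$$
\|u\|\ge(B/2-\Lambda)\|v\|\ge B\|v\|/4 .
$$

**(iii).** Let $z=(z_1,\dots,z_{2s})$ list each node twice. The space $\mathcal H_Q$ is the common kernel of the divided differences $u[z_1,\dots,z_l]$, $1\le l\le2s$. On this space, $(u/Q^2)(x)=u[z_1,\dots,z_{2s},x]$. Thus $\xi(x)u^x$ is the projection onto $\mathcal H_Q$ of the vector representing the last functional.

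The inner product of two such projections is a ratio of Gram determinants. The Cauchy–Binet formula, in the orthogonal basis $(t^j)$, gives
$$
\xi(x)\,(u^x/Q^2)(x')=\frac1g\sum_{0\le j_0<\dots<j_{2s}}\frac{\mathsf s_{\mathbf j}(z,x)\,\mathsf s_{\mathbf j}(z,x')}{\prod_l\|t^{j_l}\|^2}. \tag{19}
$$
Here $g>0$ is the Gram determinant of the first $2s$ functionals. The factor $\mathsf s_{\mathbf j}$ is the generalised Vandermonde determinant with exponents $\mathbf j$, divided by the ordinary one. It is a Schur polynomial, and so has nonnegative coefficients. This proves the first assertion, and shows that $\langle u^x,u^{x'}\rangle\ge0$.

Let $v\in\mathcal H_Q$ be orthogonal to $u^x$. By (8), $v/(t-x)$ belongs to $\mathcal H_Q$, and $v+(x-x')v/(t-x)$ is orthogonal to $u^{x'}$. By (ii), $|\langle v,u^{x'}\rangle|\le4|x-x'|\,\|v\|/B$. So the sine of the angle between $u^x$ and $u^{x'}$ is at most $4|x-x'|/B$. The angle is at most $\pi/2$, and the second assertion follows.

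**(iv).** The inequalities follow from (8) and (iii). By (16),
$$
\omega(0)=\xi(0)\ge1/\|Q^2\|\ge n^{-1/2}(3B)^{-2s}.
$$
By (17) and the maximum principle, $\omega(0)\le e^{2s}n^{-1/2}(B/2)^{-2s}$. Also $|Q(0)|=(\vartheta\tau s)^se^{O(s)}$. With (14), we obtain
$$
n\,u^0(0)=(\vartheta^2/\vartheta_0^4)^s\,e^{O(s)}.
$$
This tends to infinity at $\vartheta=\vartheta_0$, and to zero at $\vartheta=\vartheta_0^3$. It is continuous in $\vartheta$ by (19). We choose $\vartheta$ so that it equals $\sigma$.

**(v).** For $j\le2s+1$, (15) gives $|u_j^x|\le f_j^{-1/2}\le\vartheta_0^{4s}e^{O(s)}$.

For $j>2s$, let $p$ be the polynomial of degree at most $2s$ that interpolates $t^j$ at $z_1,\dots,z_{2s},x$. Then $t^j-p$ is orthogonal to $u^x$. Newton's interpolation formula and (16) give
$$
|u_{j+1}^x|\,\mu_j=|\langle u^x,t^j\rangle|\le\|p\|\le\sqrt n\sum_{l=0}^{2s}\binom jl\Lambda^{j-l}(3B)^l\le\sqrt n\,(4\tau s)^j\Big(\frac9{4\tau}\Big)^s .
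$$
Now use $\mu_j\ge w_*(\tau s)^j$ and (14). For all $j$, we conclude that
$$
|u_j^x|\le4^j\vartheta_0^{4s}e^{O(s)}\le4^je^{-22s}.
$$
By the series for $u/(t-z)$ in (ii), division by $t-y_i$ multiplies such a bound by at most $4e^{4y_i}\le e^s$. This proves (v).

**(vi).** By (iii), $\omega$ is nondecreasing on $[0,\infty)$. Therefore
$$
a_i\ge\frac{\sigma w_i}{n\,y_i^2}\prod_{l\ne i}\Big(1-\frac{y_i}{y_l}\Big)^2 .
$$
For integer $i$,
$$
\prod_{1\le l\le s-2,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(s-2+i)!\,(s-2-i)!}{2\,((s-2)!)^2}\ge\tfrac12\,2^{i^2/s}.
$$
The node $l=\frac12$ contributes a further factor of at least $3i^2$, and the node $*$ a factor of at least $1/2$. For $i=\frac12$, the whole product of the factors $|1-y_i/y_l|$ is at least $1/\pi$. Consequently
$$
\frac1{a_iy_i}\le\frac{Ch}{\varepsilon\sigma}\,e^{-i^2/s}\qquad(i\ne*).
$$
For $i=*$, the product is at least $(1/\vartheta-1)^{s-1}$, so $1/a_*$ is exponentially small in $s$. Summing over $i$, with $h=\vartheta\tau/s$ and $y_i=hi^2$, gives both bounds. $\square$
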